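# A SHORT PROOF OF AVERAGE CONVERGENCE OF THE ITERATIVE PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Alber's theorem on the Cesàro averages of the normalized subgradient method with generalized projections and stepsizes $\alpha_n\to0$, $\sum\alpha_n=\infty$. As in that theorem, the Banach space is uniformly smooth and has a quadratic lower bound for its modulus of convexity, the convex functional has a bounded subdifferential operator, and its feasible level sets are bounded. One monotonicity argument shows that the iterates approach every level set above the optimal value. This gives boundedness, and convergence of the functional values, for both the averages and the iterates. The same proof covers $\epsilon_n$-subgradients with $\epsilon_n\to0$, and bounded trajectories in any uniformly convex and uniformly smooth space. An example in $\ell^4$ shows that the quadratic bound cannot simply be omitted.

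*Mathematics Subject Classification:* 90C25, 90C30.

*Key words and phrases:* Subgradient method, duality mapping, generalized projection, Lyapunov functional, Cesàro averages, stability.

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of a real Banach space $B$, and let $f:B\to\mathbb R$ be convex. Consider the problem

$$f(x)\to\min, \tag{1.1}$$

$$x\in\Omega. \tag{1.2}$$

Write $f^*=\inf_\Omega f$, let $M$ be the solution set, and put $\Omega_c=\{x\in\Omega: f(x)\le c\}$. For $\epsilon\ge0$ let

$$\partial_\epsilon f(x)=\{u\in B^*:\ \langle u,y-x\rangle\le f(y)-f(x)+\epsilon\ \text{ for all } y\in B\},$$

so that $\partial f=\partial_0f$ is the subdifferential. The modulus of convexity of $B$ is

$$\delta_B(\tau)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|=\|y\|=1,\ \|x-y\|\ge\tau\},\qquad 0\le\tau\le2.$$

We assume throughout that

(i) $B$ is uniformly convex and uniformly smooth;

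(ii) $\partial f$ has nonempty values and is bounded on bounded sets.

By (ii) and the subgradient inequality, $f$ is Lipschitz on bounded sets. The main theorem also requires that

(iii) $\delta_B(\tau)\ge D\tau^2$ for some $D>0$;

(iv) every set $\Omega_c$ is bounded.

Starting from any $x^0\in B$, the method is

$$x^{n+1}=\pi_\Omega[Jx^n-\alpha_ng^n],\qquad g^n=\frac{u^n}{\|u^n\|_*},\qquad u^n\in\partial f(x^n), \tag{1.3}$$

$$\alpha_n>0,\qquad \alpha_n\to0,\qquad \sum_{n=0}^\infty\alpha_n=\infty. \tag{1.4}$$

Here $J$ is the duality mapping, $\pi_\Omega$ is the generalized projection (see Section 2), and $g^n=0$ if $u^n=0$. The Cesàro averages are

$$v^m=\Big(\sum_{n=0}^m\alpha_n\Big)^{-1}\sum_{n=0}^m\alpha_nx^n .$$

Alber, Iusem and Solodov [4, 5] studied this method under additional summability conditions on the stepsizes. Alber [1, Theorem 3.2] proved that (i)–(iv) and (1.4) suffice for $f(v^m)\to f^*$, and that all weak accumulation points of $\{v^m\}$ are then solutions. Condition (iii) is imposed at the start of Section 3 of [1] and is used in the proof. The further hypothesis $M\ne\emptyset$ made there follows from the others.

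The proof in [1] takes the boundedness of $\{x^n\}$ from a separate paper [3]. It then combines estimates of the duality mapping, the duality between the moduli of convexity and smoothness, and a lemma on recurrent inequalities. The mirror descent analysis [6, 11] offers a shorter route to the one-step estimate, and we use it too. Its usual continuation, however, sums the errors $f(x^n)-f^*$ using a bound on the subgradients along the trajectory. Under (ii) this again calls for a separate proof of boundedness.

Our aim is to replace these two stages by one. Take the last iterate lying in $\Omega_c$, and move it slightly towards a point where $f<c$. Until the method returns to $\Omega_c$, the Lyapunov distance to the shifted point cannot increase. Hence $\operatorname{dist}(x^n,\Omega_c)\to0$, and all assertions follow from this relation. The argument needs no prior bound on the trajectory, no estimate involving the modulus of smoothness, and no lemma from [1] or [3].

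The ingredients have precedents. Bounding $\langle g^n,x^n-y\rangle$ by the radius of a ball inside a level set is Shor's idea [12]. Convergence of the values $f(x^n)$ for bounded solution sets is classical in Euclidean space [12]; see Kiwiel [10] for related results in Hilbert space. Zamani and Glineur [13] use convex combinations of iterates and a minimizer as reference points. The argument closest to ours is that of Beretta, Cesari, Colomboni and Paudice [7]. For Lipschitz functions on $\mathbb R^d$ and constant steps, they use last visits to bands of values and monotonicity of the distance to midpoints of iterates. Our contribution is the short proof of Alber's theorem obtained by combining such devices. We claim no priority for the additional conclusion $f(x^n)\to f^*$, since we know [3] only through its abstract and the account in [1].

Section 3 proves Theorem 3.2 of [1] and also recovers its Corollary 3.3 and Theorems 3.5 and 3.7. The second algorithm of [1] (Theorem 3.6 there) and its variational inequalities are not considered.

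## 2. The Generalized Projection and Its Properties

The facts in this section are known. We prove the two lemmas in order to display all the geometry that is used.

Under (i), $B$ is reflexive and $\frac12\|x\|^2$ is strictly convex and differentiable. Its gradient $Jx$ is positively homogeneous and satisfies $\langle Jx,x\rangle=\|x\|^2=\|Jx\|_*^2$. Following [2], for $\varphi\in B^*$ let $\pi_\Omega\varphi$ be the unique minimizer of $\frac12\|\xi\|^2-\langle\varphi,\xi\rangle$ over $\xi\in\Omega$. The first-order condition for $p=\pi_\Omega\varphi$ is

$$\langle Jp-\varphi,\,y-p\rangle\ge0\qquad\text{for all }y\in\Omega. \tag{2.1}$$

We use the Lyapunov functional

$$W(x,y)=\tfrac12\|x\|^2-\langle Jx,y\rangle+\tfrac12\|y\|^2\ \ge0,$$

which is $\frac12V(Jx,y)$ in the notation of [1, 2]. It is compared with the norm as follows; part (c) is due to Kamimura and Takahashi [9].

**Lemma 2.1.**

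(a) *$W(x,y)\le2\max\{\|x\|,\|y\|\}\,\|x-y\|$.*

(b) *If* (iii) *holds, then $\|x-y\|^2\le K\,W(x,y)$, where $K=4+1/D$.*

(c) *If $\{y^m\}$ is bounded and $W(x^m,y^m)\to0$, then $\|x^m-y^m\|\to0$.*

*Proof.* Part (a) follows from $W(x,y)=\frac12(\|y\|^2-\|x\|^2)+\langle Jx,x-y\rangle$.

Write $x=a\hat x$ and $y=b\hat y$, with $a,b\ge0$ and unit vectors $\hat x,\hat y$, and let $\tau=\|\hat x-\hat y\|$. Since $1+\langle J\hat x,\hat y\rangle\le\|\hat x+\hat y\|\le2-2\delta_B(\tau)$, we have

$$2W(x,y)\ge(a-b)^2+4ab\,\delta_B(\tau).$$

Also $\|x-y\|\le|a-b|+\min\{a,b\}\,\tau$, whence

$$\|x-y\|^2\le2(a-b)^2+2ab\,\tau^2 .$$

These two inequalities give (b).

In case (c), the first inequality shows that $a_m-b_m\to0$, so that $a_mb_m$ is bounded, and that $a_mb_m\delta_B(\tau_m)\to0$. For each $\eta\in(0,2]$ we have $\tau^2\le\eta^2+4\delta_B(\tau)/\delta_B(\eta)$, as one sees by considering $\tau<\eta$ and $\tau\ge\eta$. Thus $a_mb_m\tau_m^2\to0$, and the second inequality gives (c). ∎

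The next lemma is the usual three-point estimate [6, 8]. It uses only $\|g^n\|_*\le1$. Put

$$s_n=\|x^{n+1}-x^n\|.$$

**Lemma 2.2.** *For every $y\in\Omega$,*

$$W(x^{n+1},y)\le W(x^n,y)-\alpha_n\big(\langle g^n,x^n-y\rangle-s_n\big). \tag{2.2}$$

*Proof.* Expanding the definition of $W$ gives

$$W(x^n,y)-W(x^{n+1},y)=W(x^n,x^{n+1})+\langle Jx^{n+1}-Jx^n,\,y-x^{n+1}\rangle .$$

The first term on the right is nonnegative. By (2.1), the second is at least $\alpha_n\langle g^n,x^{n+1}-y\rangle\ge\alpha_n(\langle g^n,x^n-y\rangle-s_n)$. ∎

For $n\ge1$ we have $x^n\in\Omega$, and the choice $y=x^n$ in (2.2) yields

$$W(x^{n+1},x^n)\le\alpha_ns_n. \tag{2.3}$$

## 3. Convergence and Stability Analysis

The following lemma is the core of the proof. It allows inexact subgradients; for the main theorem, take $\epsilon_n=0$.

**Lemma 3.1.** *Let $\{x^n\}$ be generated by* (1.3), (1.4) *with $u^n\in\partial_{\epsilon_n}f(x^n)$ and $\epsilon_n\to0$, and let $c>f^*$. Suppose that $s_n\to0$ and that the iterates lying in $\Omega_c$ form a bounded set. Then $\operatorname{dist}(x^n,\Omega_c)\to0$.*

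*Proof.* Choose $z\in\Omega$ with $f(z)<c$. By continuity there is $r>0$ such that $f(z+h)\le c-r$ whenever $\|h\|\le r$.

Let $x\in\Omega_c$, $t\in[0,1]$ and $y=(1-t)x+tz\in\Omega_c$. By convexity, $f(y+th)\le c-tr$ for $\|h\|\le r$. If $n\ge1$, $x^n\notin\Omega_c$ and $\epsilon_n\le tr$, then $f(x^n)>c$, and so

$$\langle u^n,\,y+th-x^n\rangle\le f(y+th)-f(x^n)+\epsilon_n<0\qquad(\|h\|\le r).$$

Hence $u^n\neq0$, and taking the supremum over $h$ gives $\langle g^n,x^n-y\rangle\ge tr$. For such $n$, inequality (2.2) becomes

$$W(x^{n+1},y)\le W(x^n,y)-\alpha_n(tr-s_n). \tag{3.1}$$

First take $t=1$, so that $y=z$. If $x^n\notin\Omega_c$ for all large $n$, then $W(x^n,z)$ eventually drops by at least $\alpha_nr/2$ at every step. This is impossible, since $W\ge0$ and $\sum\alpha_n=\infty$. So the iterates visit $\Omega_c$ infinitely often.

For large $m$, let $k=k(m)$ be the last index below $m$ with $x^k\in\Omega_c$. Then $k\to\infty$ as $m\to\infty$. Put

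$$t_m=\frac1r\sup_{n\ge k}(s_n+\epsilon_n)\to0,\qquad y^m=(1-t_m)x^k+t_mz .$$

Once $t_m\le1$, we have $y^m\in\Omega_c$, and (3.1) applies to every $n$ with $k<n<m$, with $t_mr-s_n\ge0$. Therefore

$$W(x^m,y^m)\le W(x^{k+1},y^m).$$

The points $x^k$, and hence $x^{k+1}$ and $y^m$, stay bounded, and

$$\|x^{k+1}-y^m\|\le s_k+t_m\|x^k-z\|\to0 .$$

By Lemma 2.1(a), $W(x^m,y^m)\to0$. By Lemma 2.1(c), $\|x^m-y^m\|\to0$. ∎

We can now prove the main theorem.

**Theorem 3.2.** *Assume* (i)–(iv). *Let $\{x^n\}$ be generated by* (1.3), (1.4), *and let $\{v^m\}$ be its Cesàro averages. Then both sequences are bounded, $M\neq\emptyset$, and*

$$\lim_{m\to\infty}f(v^m)=\lim_{n\to\infty}f(x^n)=f^*.$$

*Every weak accumulation point of either sequence lies in $M$. If $M=\{x^*\}$, both sequences converge weakly to $x^*$.*

*Proof.* By Lemma 2.1(b) and (2.3), $s_n^2\le K\alpha_ns_n$ for $n\ge1$, so $s_n\le K\alpha_n\to0$. Fix any $c>f^*$. By (iv) and Lemma 3.1, $\operatorname{dist}(x^n,\Omega_c)\to0$. In particular, $\{x^n\}$ and $\{v^m\}$ are bounded.

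The distance to a convex set is a convex function, and $\sum\alpha_n=\infty$. Thus

$$\operatorname{dist}(v^m,\Omega_c)\le\frac{\sum_{n=0}^m\alpha_n\operatorname{dist}(x^n,\Omega_c)}{\sum_{n=0}^m\alpha_n}\to0 .$$

Let $\{w^m\}$ be either $\{x^m\}$ or $\{v^m\}$, and choose $y^m\in\Omega_c$ with $\|w^m-y^m\|\to0$. Since $f$ is Lipschitz on bounded sets, all limit points of the bounded sequence $f(w^m)$ lie between $f^*$ and $c$. Since $\Omega_c$ is closed and convex, it is weakly closed, and so it contains all weak accumulation points of $\{w^m\}$.

As $c>f^*$ was arbitrary, $f(w^m)\to f^*$ and these accumulation points belong to $M$. By reflexivity, every subsequence of $\{w^m\}$ has a weakly convergent subsequence. This gives $M\ne\emptyset$ and the last assertion. ∎

In a Hilbert space $J$ is the identity, $\pi_\Omega$ is the metric projection $P_\Omega$, and (iii) holds with $D=1/8$. This gives the following special case.

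**Corollary 3.3.** *In a Hilbert space, under* (ii), (iv) *and* (1.4), *the conclusions of Theorem* 3.2 *hold for $x^{n+1}=P_\Omega[x^n-\alpha_ng^n]$.*

If the trajectory is known to be bounded, conditions (iii) and (iv) are unnecessary.

**Theorem 3.4.** *Assume* (i) *and* (ii). *The conclusions of Theorem* 3.2 *hold for every bounded sequence generated by* (1.3), (1.4). *In particular, they hold whenever $\Omega$ is bounded.*

*Proof.* The numbers $s_n$ are bounded, so (2.3) and Lemma 2.1(c) give $s_n\to0$. Lemma 3.1 therefore applies to every $c>f^*$. The last three paragraphs of the proof of Theorem 3.2 use neither (iii) nor (iv). ∎

Stability under perturbations needs no further work.

**Theorem 3.5.** *Theorems* 3.2 *and* 3.4 *remain true if $u^n\in\partial_{\epsilon_n}f(x^n)$ in* (1.3), *where $\epsilon_n\to0$.*

*Proof.* Apart from the bound $\|g^n\|_*\le1$, the choice of $u^n$ enters their proofs only through Lemma 3.1, which covers this case. ∎

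We close with two remarks on the hypotheses. Neither is needed for the proofs above.

**Remark 3.6.** The weights in $v^m$ were used only to average a sequence tending to zero. Hence any weights $\beta_n>0$ with $\sum\beta_n=\infty$ may be used, including those of the arithmetic mean.

**Remark 3.7.** Theorem 3.2 is false without (iii), even for the averages. Let $B=\Omega=\ell^4$, which satisfies (i). Here $Jx=\|x\|^{-2}(x_i^3)_i$ for $x\neq0$, and $\pi_\Omega=J^{-1}$. Let $e_i$ denote the coordinate vectors and $\sigma_n=e_1+\dots+e_n$. Numbering from $n=1$, set

$$x^n=n^{1/4}\sigma_n,\qquad\text{so that}\qquad\|x^n\|^2=n,\quad Jx^n=n^{-1/4}\sigma_n .$$

Define

$$\lambda_n=\frac{2}{(n+1)^{1/4}-n^{1/4}},\qquad u^n=2Jx^n-\lambda_ne_{n+1},$$

$$f(x)=\max\Big\{\|x\|^2,\ \sup_{k\ge1}\big(\langle u^k,x\rangle-k\big)\Big\}.$$

We have $\|u^k\|_*\le2\sqrt k+8(k+1)^{3/4}=o(k)$, so on each ball only finitely many of the affine terms take positive values. Thus $f$ is convex and Lipschitz on bounded sets, and (ii) holds. Since $f(x)\ge\|x\|^2$ and $f(0)=0$, condition (iv) holds and $M=\{0\}$.

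The coordinates of $x^n$ are nonnegative, so

$$\langle u^k,x^n\rangle-k\le2\langle Jx^k,x^n\rangle-\|x^k\|^2\le\|x^n\|^2,$$

with equality throughout for $k=n$. Hence $u^n\in\partial f(x^n)$. Moreover,

$$Jx^n-Jx^{n+1}=\big(n^{-1/4}-(n+1)^{-1/4}\big)\sigma_n-(n+1)^{-1/4}e_{n+1}=\frac{u^n}{\lambda_n(n+1)^{1/4}} .$$

So $\{x^n\}$ satisfies (1.3) with $\alpha_n=\|Jx^n-Jx^{n+1}\|_*$. Condition (1.4) holds because

$$(n+1)^{-1/4}\le\alpha_n\le(n+1)^{-1/4}+\tfrac14n^{-1/2}.$$

However, the first coordinate of $x^n$ tends to infinity, and hence so does that of $v^m$. Therefore $f(v^m)\to\infty$.
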